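# WORST-CASE RARE-EVENT PROBABILITIES OF I.I.D. RANDOM WALKS OVER ARBITRARY CONVEX AMBIGUITY SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the largest probability $V$ that a sum of $n$ i.i.d. real random variables reaches a threshold, when their common law ranges over a convex set. The problem is non-convex. Its known large deviations solution has error $o(n)$ in $L=\log(1/V)$, and so identifies $L$ only when $V$ decays exponentially. We construct a family of dynamic programs, each with $O(1+L)$ stages, that determines $L$ to within $C\log^2(2+L)$, where $C$ is an absolute constant. This holds for every convex set, horizon and threshold with $V>0$, without moment assumptions. For compact convex sets of laws on $m$ points, a randomized procedure finds a feasible law of the same accuracy. The number of convex programs that it must solve exactly is polynomial in $m$ and $L$ and does not depend on $n$. Achieving error $\frac18\log(2+L)$ is NP-hard for polytopes. The characterization extends to finite-horizon ruin probabilities, with an additional error of order $\log\log n$.

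## 1 INTRODUCTION

Robust performance analysis guards against model error by reporting the worst value of a performance measure over a set of plausible models. When the inputs are known to be i.i.d., only their common law should vary. The objective is then a polynomial of high degree in that law, and convexity is lost.

Blanchet, Dolan, and Lam (2014) posed this problem for rare events of a random walk. They showed that dropping the i.i.d. constraint from a Kullback-Leibler formulation can inflate an exponentially small probability to order $1/n$ or more. They also expressed the exponential decay rate of the constrained problem as a convex program.

Their solution concerns a fixed ambiguity set in which every law has a positive and finite rate. This excludes basic cases. For instance, every Kullback-Leibler ball of positive radius around a Gaussian law contains laws with polynomial tails. Moderate deviations, short horizons and ambiguity sets that change with $n$ are also left out. Later work gives expansions for small radii (Lam 2016), a stochastic Frank-Wolfe method that seeks stationary points (Ghosh and Lam 2019), and convex relaxations over Wasserstein balls that converge for concave losses (Kharitenko et al. 2025). These results do not give a global guarantee on the logarithmic scale of a rare event.

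The classical distribution-free tools do not give one either. For a single arbitrary law, Hahn and Klass (1997) combine a truncation with an exponential bound and determine the tail up to a factor of two in the exponent. Comparison and decoupling inequalities (Montgomery-Smith and Pruss 2001; de la Peña and Giné 1999) rescale the threshold, which in general changes the exponent.

Our contribution is a solution that is logarithmically exact whenever the worst-case probability tends to zero, whatever the tails, the horizon and the convex ambiguity set. To our knowledge it is the first with this property. Its strength is uniformity: for a fixed light-tailed law, classical asymptotics are sharper. We have not optimized the constants, which are large.

Section 2 states the problem and bounds the error of its standard dynamic programming relaxation. Section 3 builds a relaxation whose error does not depend on the horizon, turns it into an algorithm, and proves a hardness result. Section 4 treats ruin probabilities and waiting times.

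## 2 PROBLEM FORMULATION

Let $\mathscr P$ be a convex set of probability laws on $\mathbb R$. Under $P_H$, let $X_1,X_2,\dots$ be i.i.d. with law $H$, and put $S_n=X_1+\dots+X_n$. We wish to compute

$$V=V(n,t)=\sup_{H\in\mathscr P}P_H(S_n\ge t).\tag{1}$$

When $V>0$ we write $L=\log(1/V)$. Let $R(Q\|H)$ denote the Kullback-Leibler divergence. The tail problem of Blanchet, Dolan, and Lam (2014) is the case $t=na$ and $\mathscr P=\{H:R(H\|G)\le\eta\}$. Wasserstein balls and moment sets are also covered.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. We write $\mu[s]=\mu([s,\infty))$, and $\ell(v)=1+\log(1/v)$ for $v\in(0,1]$. A sub-probability law is regarded as the law of a variable that equals $-\infty$ with the missing probability.

For a nonempty class $\mathscr C$ of sub-probability laws, define $D(\mathscr C;k,t)=u_k(t)$, where

$$u_0(s)=\mathbf 1\{s\le0\},\qquad u_j(s)=\sup_{\mu\in\mathscr C}\int u_{j-1}(s-x)\,\mu(dx).\tag{2}$$

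With $\mathscr C=\mathscr P$, this is the relaxation used in robust dynamic programming (Iyengar 2005; Nilim and El Ghaoui 2005). The adversary may choose a new law after each observation, and each choice is a linear problem. In hypothesis testing between fixed convex classes, this freedom is known to leave the error exponent unchanged (Brandão et al. 2020). Our first result is a non-asymptotic bound for (1).

**Theorem 1** For every convex $\mathscr P$ and all $n,t$ with $V>0$,
$$V\le D(\mathscr P;n,t)\le V\exp\big(C\log(2n)\log(2+L)\big).$$

The dependence on $n$ cannot be removed. Let $n\ge2$, $t=1$ and $w_j=(2n)^j$. Let $H_j$ put mass $n^{-2}$ at $w_j$ and the rest at $-nw_j$, and let $\mathscr P$ be the convex hull of $\delta_0,H_1,\dots,H_n$.

An adaptive adversary plays $H_1,H_2,\dots$ until the first gain, which exceeds all earlier losses, and then plays $\delta_0$. Hence $D\ge1-(1-n^{-2})^n\ge1/(2n)$. In an i.i.d. model, condition on the mixture labels. Success requires a gain at the first step carrying the largest label, so $V\le n^{-2}$. Thus the relaxation can have the wrong exponent when $V$ is polynomially small. Section 3 repairs this.

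### 2.1 Proof of Theorem 1

**Lemma 1** Let $A$ be a random variable in $[-\infty,\infty)$, let $F(a)=P(A\ge a)$, and let $g$ be a random variable in $[0,1]$. For $v\in(0,1]$,
$$E[g;\,F(A)g\le v]\le v\ell(v).$$
In particular, if $\mu,\nu$ are sub-probability laws and $\mu[a]\,\nu[t-a]\le v$ for all $a$, then $(\mu*\nu)[t]\le v\ell(v)$.

*Proof.* We have $P(F(A)\le u)\le u$. The expectation is therefore at most
$$E\min\{1,v/F(A)\}\le\int_0^1\min\{1,v/u\}\,du=v\ell(v).$$
For the second claim take $A\sim\mu$ and $g=\nu[t-A]$. □

The next lemma removes adaptivity by repeatedly halving the adversary's memory.

**Lemma 2** Let $q\in(0,1]$, and suppose that $(\mu_1*\dots*\mu_k)[t]\le q$ for all $\mu_1,\dots,\mu_k\in\mathscr C$. Then $D(\mathscr C;k,t)\le q\,\ell(q)^{\lceil\log_2k\rceil}$.

*Proof.* Call a finite random sequence *adaptive* if the law of each term, given the earlier terms, is a Borel kernel with values in $\mathscr C$. Then $D$ is the supremum of $P(S_k\ge t)$ over adaptive sequences. Measurability causes no difficulty: each $u_j$ is nonincreasing, so a nearly optimal $\mu$ in (2) can be taken constant on each of countably many intervals.

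A *level $i$ model* consists of independent adaptive sequences, each of length at most $2^i$, with total length $k$. Let $q_i$ be the larger of $q$ and the supremum of $P(S_k\ge t)$ over level $i$ models. Then $q_0=q$ and $D\le q_{\lceil\log_2k\rceil}$.

Take a level $i$ model with $i\ge1$. Cut each sequence into a first part and a possibly empty second part, both of length at most $2^{i-1}$. Let $\omega$ be the outcome of all the first parts and $A(\omega)$ its sum. Let $F$ be the tail function of $A$, and put $g(\omega)=P(S_k\ge t\mid\omega)$.

For fixed $\omega$, build a new model. Run the first parts afresh. Independently, run each second part with the kernels it would have used after $\omega$. This is a level $i-1$ model, and

$$\text{its success probability is at least }F(A(\omega))\,g(\omega).\tag{3}$$

Hence $F(A)g\le q_{i-1}$, and Lemma 1 gives $q_i\le q_{i-1}\ell(q_{i-1})\le q_{i-1}\ell(q)$. □

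We also need a tool for passing to the averaged law. Montgomery-Smith and Pruss (2001) make this comparison with a rescaled threshold, whereas we must keep the threshold fixed.

**Lemma 3** Let $\mu_1,\dots,\mu_k$ be sub-probability laws with average $\bar\mu$, and let $q\in(0,1]$ satisfy $\bar\mu^{*k}[t]\le q$. Then
$$(\mu_1*\dots*\mu_k)[t]\le e\,q\,\big(44\,\ell(q)^3\big)^{\lceil5\log_2k\rceil}.$$

*Proof.* Assume $k\ge2$. In one *round*, we choose disjoint pairs of indices and replace both laws in each pair by their average. Let $p$ and $p'$ be the success probabilities before and after a round. We claim that

$$p\le\min\{1,\,44\,p'\ell(p')^3\},\tag{4}$$

where the right side is read as zero if $p'=0$.

Let $\varepsilon$ select one index from each pair uniformly at random, and let $-\varepsilon$ select the others. Let $A_\varepsilon$ be the sum of the selected variables and $B$ the sum of the unpaired ones. The new total has the law of $A_\varepsilon+A'_{-\varepsilon'}+B$, where primes denote independent copies.

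For a fixed selection $\varepsilon$ and an outcome $\omega$ of the original variables, define
$$\gamma_\varepsilon=-\log P\big(A_\varepsilon\ge A_\varepsilon(\omega)\big),\qquad \gamma_0=-\log P\big(B\ge B(\omega)\big),\qquad T_\varepsilon=\gamma_\varepsilon+\gamma_{-\varepsilon}+\gamma_0.$$
As functions of $\omega$, the three terms of $T_\varepsilon$ are independent. Each is stochastically dominated by a standard exponential variable. Thus $P(T_\varepsilon>x)\le e^{-x}(1+x)^2$ for $x\ge0$.

Fix a successful $\omega$, and let $f$ be the fraction of selections with $T_\varepsilon\le x$. On these selections, $\lfloor\gamma_\varepsilon\rfloor$ takes at most $1+x$ values. By Cauchy-Schwarz and symmetry, a fraction at least $f^2/(2(1+x))$ of the pairs $(\varepsilon,\varepsilon')$ satisfy
$$T_{\varepsilon'}\le x,\qquad\lfloor\gamma_\varepsilon\rfloor=\lfloor\gamma_{\varepsilon'}\rfloor,\qquad A_\varepsilon(\omega)\ge A_{\varepsilon'}(\omega).$$
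For such a pair, $A_\varepsilon(\omega)+A_{-\varepsilon'}(\omega)+B(\omega)\ge t$ and $\gamma_\varepsilon+\gamma_{-\varepsilon'}+\gamma_0\le x+1$. Consequently
$$p'\ge\frac{f^2e^{-x-1}}{2(1+x)}.$$

If $p'=0$, then $f=0$ for all $x$, and so $p=0$. If $p'\ge1/(8e)$, then (4) is trivial. Otherwise choose $x$ with $p'=e^{-x-1}/(8(1+x))$. Then $f\le1/2$ for every successful $\omega$. Averaging over $\omega$ and $\varepsilon$ gives
$$p/2\le e^{-x}(1+x)^2=8e\,p'(1+x)^3\le8e\,p'\ell(p')^3,$$
which proves (4).

After any number of rounds, the $i$th law has the form $\sum_jW_{ij}\mu_j$ with $W$ doubly stochastic. A uniformly random choice of $\lfloor k/2\rfloor$ pairs multiplies $\sum_{i,j}(W_{ij}-1/k)^2$, in expectation, by $1-\lfloor k/2\rfloor/(k-1)\le1/2$. This sum starts at $k-1$. So some sequence of $\lceil5\log_2k\rceil$ rounds gives $W_{ij}\le1/k+1/k^2$ for all $i,j$.

Each final law is then at most $(1+1/k)\bar\mu$, and the final success probability is at most $eq$. The right side of (4) is nondecreasing in $p'$, so every round satisfies $\max\{p,q\}\le44\,\ell(q)^3\max\{p',q\}$. The lemma follows. □

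To prove Theorem 1, note that averages of members of $\mathscr P$ lie in $\mathscr P$. Lemma 3 with $q=V$ therefore bounds the success probability of every independent model. Lemma 2 then gives the upper bound, since $\ell(V)=1+L$. The lower bound is immediate. □

We shall also use these lemmas in reverse. Since $\log y\le\sqrt y$, for $d,q\in(0,1]$ and $b\ge1$ we have

$$d\le q\,(C\ell(q))^b\quad\Longrightarrow\quad\ell(q)\le2\ell(d)+Cb^2.\tag{5}$$

Suppose that $K\ge2$ and $k\le4K$, and that the probability bounded in Lemma 2 or Lemma 3 is at least $e^{-CK^2}$. By (5), that probability then exceeds $q$ by a factor of at most $e^{C\log^2K}$.

## 3 OUR MAIN RESULT

### 3.1 A Horizon-Free Rate Characterization

As in Hahn and Klass (1997), we treat a few exceptional steps separately from the others. Here only the exceptional steps remain random. The others are replaced by a deterministic displacement, paid for in relative entropy.

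Let $\kappa$ be the absolute integer of Lemma 4 below. Let $K\ge K_0$ be an integer, where $K_0\ge4\kappa$ is a sufficiently large absolute constant. If $n\le4K$, put $U_K=D(\mathscr P;n,t)$.

Suppose now that $n>4K$. Take a compact interval $I$, possibly a single point, and an integer $1\le k\le4K$. Put $r=(n-k)/k$. For $H\in\mathscr P$ and a law $Q$ on $I$ with $R(Q\|H)<\infty$, define

$$\mu_{H,Q}(B)=\binom nk^{1/k}e^{-rR(Q\|H)}\,H\{x\notin I:\ x+rE_QX\in B\}.\tag{6}$$

This represents one step outside $I$ together with $r$ steps inside it. It is a sub-probability law, because $e^{-R(Q\|H)}\le H(I)$ and $\binom nkH(I)^{n-k}H(I^c)^k\le1$.

Let $\mathscr C_{I,k}$ consist of these measures and the zero measure. With $|I|$ the length of $I$, and $\sup\emptyset=0$, set
$$U_{I,k}=D(\mathscr C_{I,k};\,k,\ t+\kappa|I|),$$
$$U_{I,0}=\sup\{e^{-nR(Q\|H)}:\ H\in\mathscr P,\ Q(I)=1,\ nE_QX\ge t+\kappa|I|\}.$$
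Finally, let $U_K$ be the supremum of $U_{I,k}$ over all $I$ and $0\le k\le4K$.

**Theorem 2** There are absolute constants $C_0$ and $C$ with the following property. For every convex $\mathscr P$, all $n,t$ with $V>0$, and every integer $K\ge C_0(1+L)$,
$$\frac{V}{CK^2}\le U_K\le V\,e^{C\log^2K}.$$
In particular, $K=\lceil C_0(1+L)\rceil$ gives $|\log(1/U_K)-L|\le C\log^2(2+L)$.

With this choice of $K$, we have $\log U_K/\log V\to1$ along any sequence of problems $(\mathscr P,n,t)$ for which $0<V\to0$.

The proof uses three lemmas. The first is a form of the classical tilting lower bound. It says that the entropy price is accurate if we concede a margin of $\kappa|I|$.

**Lemma 4** There is an absolute integer $\kappa$ with the following property. Let $G$ and $Q$ be laws on a compact interval of length $w$, let $N\ge1$, and suppose that $\rho=NR(Q\|G)<\infty$. Then
$$P_G(S_N\ge NE_QX-\kappa w)\ge c\,e^{-\rho}/\sqrt{1+\rho}.$$

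*Proof.* The case $w=0$ is trivial, so scale to $w=1$. Let $T$ be an i.i.d. sum with steps in a unit interval and total variance $\sigma^2$. For a large absolute integer $h$,

$$P(-h\le T-ET\le y)\ge c\min\{1,y/\sigma\}\qquad\text{for all }y\ge h.\tag{7}$$

If $\sigma\le h/2$, this is Chebyshev's inequality. Otherwise the standard normal mass of $[0,y/\sigma]$ is at least $c\min\{2,y/\sigma\}\ge ch/\sigma$. For large $h$, this is more than twice the Berry-Esseen error $C/\sigma$.

Put $\kappa=2h$ and $b=NE_QX-h$. If $b\le NE_GX$, the lemma follows from (7). Otherwise let $\psi$ be the log moment generating function of $G$. Since $Q\ll G$, the number $b/N$ lies below the essential supremum of $G$. So some $\theta>0$ solves $N\psi'(\theta)=b$.

The variational inequality for relative entropy gives $J:=\theta b-N\psi(\theta)\le\rho-\theta h$. Put $y=h+1/\theta$ and $\sigma^2=N\psi''(\theta)$. Exponential tilting and (7) give
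$$P_G(S_N\ge b-h)\ge c\,e^{-J-\theta y}\min\{1,y/\sigma\}\ge c\,e^{-\rho-1}\min\{1,y/\sigma\}.$$

Let $\tau=\min\{\theta,1\}$, so that $y\ge1/\tau$. Since $|\psi'''|\le\psi''$, we have $N\psi''\ge\sigma^2/e$ on $[\theta-\tau,\theta]$. Therefore
$$\rho\ge J=N\int_0^\theta s\,\psi''(s)\,ds\ge\frac{\sigma^2\tau^2}{2e}.$$
Thus $\sigma/y\le\sqrt{2e\rho}$, which completes the proof. □

The second lemma shows that every law has an interval for which this margin is cheap.

**Lemma 5** Let $H^{-1}$ be the quantile function of $H$, and let $0<\pi\le1/4$ satisfy $n\pi\ge4\kappa$. Put $I=[H^{-1}(\pi),H^{-1}(1-\pi)]$. Let $N_n$ count the steps among $X_1,\dots,X_n$ that fall outside $I$. Then $P_H(N_n>4n\pi)\le4e^{-n\pi/8}$, and for every $s$,
$$P_H(S_n\ge s)\le9^\kappa P_H\big(S_n\ge s+\kappa|I|,\ N_n\le4n\pi\big)+4e^{-n\pi/8}.$$

*Proof.* Write $X_i=H^{-1}(\xi_i)$ with $\xi_i$ uniform. Call a step *low* if $\xi_i\le\pi$ and *high* if $\xi_i>1-\pi$. All other steps lie in $I$. By the binomial Chernoff bounds, the numbers $i$ and $j$ of low and high steps both lie in $[n\pi/2,2n\pi]$, except with probability at most $4e^{-n\pi/8}$.

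Condition on such counts $(i,j)$. Replacing $\kappa$ low steps by independent high steps increases the sum by at least $\kappa|I|$. It produces the conditional law of the sum for the counts $(i-\kappa,j+\kappa)$. The ratio of the probabilities of the new and old counts is
$$\frac{i!\,j!}{(i-\kappa)!\,(j+\kappa)!}\ge\left(\frac{n\pi/2-\kappa}{2n\pi+\kappa}\right)^\kappa\ge9^{-\kappa}.$$
The map on counts is injective and preserves $i+j\le4n\pi$. Summing over $(i,j)$ proves the lemma. □

Given $H$ and $I$, let $G_{\rm in}$ and $G_{\rm out}$ be the conditional laws of $H$ on $I$ and on $I^c$. Put $b_k=\binom nkH(I)^{n-k}H(I^c)^k$. Then, for $Q$ on $I$,

$$P_H(S_n\ge s,\ N_n=k)=b_k\big(G_{\rm out}^{*k}*G_{\rm in}^{*(n-k)}\big)[s],\qquad R(Q\|H)=R(Q\|G_{\rm in})-\log H(I).\tag{8}$$

A *plan* is a non-adaptive solution of one of the programs defining $U_K$. It takes one of three forms:

- a sequence $\mu_i=\mu_{H_i,Q_i}\in\mathscr C_{I,k}$, with value $(\mu_1*\dots*\mu_k)[t+\kappa|I|]$;
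- a pair $(H_1,Q_1)$ feasible for $U_{I,0}$, with value $e^{-nR(Q_1\|H_1)}$;
- when $n\le4K$, a sequence $H_1,\dots,H_n\in\mathscr P$, with value $(H_1*\dots*H_n)[t]$.

In each case let $\bar H\in\mathscr P$ be the average of the $H_i$.

**Lemma 6** If a plan has value $p\ge e^{-2K}$, then $P_{\bar H}(S_n\ge t)\ge p\,e^{-C\log^2K}$.

*Proof.* For the third form, apply Lemma 3 and (5). For the second, apply Lemma 4 and (8).

For the first form, let $\bar Q$ be the average of the $Q_i$, and use the notation of (8) for $\bar H$. Put
$$\rho=(n-k)R(\bar Q\|G_{\rm in}),\qquad a=t+\kappa|I|-(n-k)E_{\bar Q}X,\qquad\nu_i=\frac{H_i(\cdot\cap I^c)}{k\bar H(I^c)}.$$
The $\nu_i$ are sub-probability laws with average $G_{\rm out}/k$. Joint convexity of $R$ gives $r\sum_iR(Q_i\|H_i)\ge(n-k)R(\bar Q\|\bar H)$. Hence
$$p\le b_k\,e^{-\rho}\,k^k\,(\nu_1*\dots*\nu_k)[a].$$

It follows that $\rho$ and $-\log(\nu_1*\dots*\nu_k)[a]$ are both at most $2K+k\log k\le CK^2$. Lemma 3 with (5), and Lemma 4, now give
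$$k^k(\nu_1*\dots*\nu_k)[a]\le e^{C\log^2K}\,G_{\rm out}^{*k}[a],\qquad e^{-\rho}\le CK\,G_{\rm in}^{*(n-k)}[t-a].$$
Finally, (8) gives $b_k\,G_{\rm out}^{*k}[a]\,G_{\rm in}^{*(n-k)}[t-a]\le P_{\bar H}(S_n\ge t)$. □

*Proof of Theorem 2.* Suppose that $U_K\ge e^{-K}$. By Lemma 2 and (5), some plan has value at least $U_Ke^{-C\log^2K}$. This is at least $e^{-2K}$ when $K_0$ is large. Lemma 6 therefore shows that, for every $K\ge K_0$,

$$U_K\le\max\{e^{-K},\ Ve^{C\log^2K}\}.\tag{9}$$

This proves the upper bound, since $K\ge L$.

The lower bound is immediate if $n\le4K$. Otherwise choose $H\in\mathscr P$ with $P_H(S_n\ge t)\ge V/2$. Apply Lemma 5 with $\pi=K/n$, and put $t'=t+\kappa|I|$. For large $C_0$ we have $4e^{-K/8}\le V/4$. So some $k\le4K$ satisfies
$$b_k\big(G_{\rm out}^{*k}*G_{\rm in}^{*(n-k)}\big)[t']\ge cV/K.$$
By Lemma 1 and (5), there is a number $a$, which we take to be zero if $k=0$, such that

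$$b_k\,G_{\rm out}^{*k}[a]\,G_{\rm in}^{*(n-k)}[t'-a]\ge cV/K^2.\tag{10}$$

Following Csiszár (1984), condition $n-k$ independent draws from $G_{\rm in}$ on having sum at least $t'-a$. Let $Q$ be their common marginal law. Then $(n-k)E_QX\ge t'-a$. Superadditivity of relative entropy with respect to a product measure gives
$$e^{-(n-k)R(Q\|G_{\rm in})}\ge G_{\rm in}^{*(n-k)}[t'-a].$$
By (6) and (8), the plan that uses only the pair $(H,Q)$ has value at least the left side of (10). □

### 3.2 Numerical Procedure

We now assume that $\mathscr P$ is a compact convex set of laws on $m$ given points. We use exact real arithmetic, including logarithms, exponentials and uniform random numbers. We assume that the convex programs below, which have at most $2m$ variables, are solved exactly.

**Theorem 3** In this setting, suppose that $V>0$. The procedure below, which is not given $L$, returns a number $\tilde U$ and a law $\hat H\in\mathscr P$ such that $|\log(\tilde U/V)|\le C\log^2(2+L)$. With probability at least $1-1/(2+L)$,
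$$P_{\hat H}(S_n\ge t)\ge V\,e^{-C\log^2(2+L)}.$$
It solves $O(m^3(1+L)^6)$ convex programs and performs a number of other operations that is polynomial in $m$ and $L$. These bounds do not depend on $n$.

We discretize probabilities and keep thresholds exact, a device from approximate knapsack counting (Gopalan et al. 2011; Li and Shi 2014). It suffices to consider intervals $I$ whose endpoints are support points, since shrinking $I$ to such an interval only lowers the threshold. Each $U_{I,0}$ is obtained from one convex program.

For $k\ge1$, run recursion (2), rounding down after each stage to the grid
$$\Gamma=\{0\}\cup\{e^{-i/k}:\ i=0,1,\dots,4kK\}.$$
By induction, the resulting functions $\tilde u_j$ satisfy

$$u_k\ge\tilde u_k\ge u_k/e-ke^{-4K}.\tag{11}$$

By compactness and upper semicontinuity, each $\tilde u_j$ is a nonincreasing, left-continuous step function and the suprema are attained. It is determined by the breakpoints $s_j(z)=\max\{s:\tilde u_j(s)\ge z\}$ for $z\in\Gamma\setminus\{0\}$, with $\max\emptyset=-\infty$.

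To compute $s_j(z)$, substitute $y=s-rE_QX$. For fixed $y$, the largest admissible $s$ is the value of the convex program

$$\begin{array}{ll}\max & y+rE_QX\\[2pt] \text{subject to} & rR(Q\|H)-\log\sum_{x\notin I}H(x)\,\tilde u_{j-1}(y-x)\le\frac1k\log\binom nk-\log z,\\[2pt] & H\in\mathscr P,\quad Q(I)=1.\end{array}\tag{12}$$

Raising $y$ to the next point of the form $s_{j-1}(z')+x$ leaves the constraint unchanged, and beyond the last such point the program is infeasible. So $s_j(z)$ is the largest value of (12) over these $O(mkK)$ points. When $n\le4K$, we use the same recursion with $k=n$, $I=\emptyset$ and no variable $Q$.

The optimizers define a finite-state policy. In state $(j,z)$, use a pair that attains $s_j(z)$. After an increment $X$, move to state $(j-1,\tilde u_{j-1}(s_j(z)-X))$. In states with $z=0$, use any fixed member of the class. By induction, from a state with $z>0$ the remaining increments sum to at least $s_j(z)$ with probability at least $z$.

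**Iterative Procedure:** Start with $K$ equal to a large absolute constant.

1. Compute the rounded values of all programs defining $U_K$, and let $\tilde U$ be the largest.
2. If $\tilde U<e^{-K/(2C_0)}$, double $K$ and return to Step 1.
3. Take the policy attaining $\tilde U$. If $k\ge1$, apply the halving construction of Lemma 2 to it $\lceil\log_2k\rceil$ times. In each round, choose $\omega$ by the sampling rule in the proof below.
4. Return $\tilde U$ and the average law $\hat H=\bar H$ of the resulting plan.

*Proof of Theorem 3.* Step 1 solves $O(m^3K^6)$ programs. By Theorem 2 and (11), the doubling stops at some $K=O(1+L)$. When it stops, (9) gives $L\le K/(2C_0)+C\log^2K$. Hence $K\ge C_0(1+L)$, provided that the initial $K$ is large enough. Theorem 2 and (11) now give the claim about $\tilde U$.

Every model in Step 3 consists of independent segments of the finite-state policy, started from fixed states. Run the segments one after another, and suppose that the success probability is $p\ge e^{-2K}$. For each time and state, compute the tail function $\tilde v$ of the remaining sum by backward recursion, again rounding down to $\Gamma$. This needs no optimization and takes polynomially many operations. As in (11), the initial value of $\tilde v$ at the threshold is at least $p/3$.

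Now sample a trajectory. Choose each increment with probability proportional to its model probability times the value of $\tilde v$ at the resulting state and remaining threshold. Each normalizing constant is at least the current value of $\tilde v$, so the bounds on these probabilities telescope. The sampled trajectory is therefore successful, and its law is at most three times the conditional law given success. Let $\omega$ consist of its first parts.

Apply Lemma 1 with $v=p/K^3$. The probability that $F(A(\omega))g(\omega)\le v$ is at most $3v\ell(v)/p\le9/K^2$. Outside this event, (3) shows that the new model has success probability at least $p/K^3$.

The initial policy has success probability at least $\tilde U\ge e^{-K}$. Thus, except with probability $9\lceil\log_24K\rceil/K^2\le1/(2+L)$, every model encountered has success probability at least $\tilde UK^{-3\lceil\log_24K\rceil}\ge e^{-2K}$. Lemma 6, applied to the final plan, completes the proof. □

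### 3.3 A Limit on Accuracy

Some error that grows with $L$ is unavoidable for efficient algorithms.

**Theorem 4** Suppose that $\mathscr P$ is a rational polytope of laws on finitely many integers, given by linear inequalities, and that $V>0$. Unless P = NP, no polynomial-time algorithm computes, for all such $(\mathscr P,n,t)$, a number $\tilde V$ with $|\log(\tilde V/V)|\le\frac18\log(2+L)$.

*Proof.* For each $\epsilon>0$, it is NP-hard to approximate the independence number $\alpha$ of an $N$-vertex graph within a factor $N^{1-\epsilon}$ (Zuckerman 2007). We encode the graph by a convexity argument in the style of Behrend (1946). Put
$$d=\lceil\log_2N\rceil,\quad n=d+1,\quad a_j=j+dNj^2,\quad t=nd\,a_N+1,\quad a'_j=t-da_j,\quad\delta=(2N)^{-n}.$$
Let $z\in[0,1]^N$ satisfy $z_i+z_j\le1$ on every edge. The corresponding law puts mass $z_j\delta^{a_j}/(2N)$ at $a_j$, mass $\delta^{a'_j}/(2N)$ at $a'_j$, and the rest at $-nt$. These laws form a polytope with a description of polynomial size.

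A sample containing $-nt$ has a negative sum. Any other sample with $h$ primed values has a sum within $nd\,a_N<t$ of $ht$. So $S_n=t$ forces $h=1$ and $\sum_{i=1}^da_{j_i}=da_j$.

Since $|\sum_ij_i-dj|<dN$, this equation gives $\sum_ij_i=dj$ and $\sum_ij_i^2=dj^2$. Hence every $j_i$ equals $j$. It follows that
$$P(S_n=t)=n\,\delta^{t+1}\sum_jz_j^d,\qquad P(S_n>t)\le\delta^{t+1}.$$

The vertices with $z_j>1/2$ form an independent set, and the other vertices contribute at most $N2^{-d}\le1$ to $\sum_jz_j^d$. Indicators of independent sets are feasible. Therefore $\alpha\le V/(n\delta^{t+1})\le3\alpha$, and $L=O(N^3\log^5N)$. The supposed algorithm would approximate $\alpha$ within a factor $3(2+L)^{1/4}$, which is below $N^{0.8}$ for large $N$. □

We have not closed the gap between the orders $\log L$ and $\log^2L$. Theorem 4 also does not rule out better accuracy for special sets such as Kullback-Leibler balls.

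## 4 RUIN PROBABILITIES AND WAITING TIMES

Consider the worst-case finite-horizon ruin probability
$$\Psi=\sup_{H\in\mathscr P}P_H\Big(\max_{1\le j\le n}S_j\ge t\Big).$$
Suppose that $t>0$ and that $X_i$ is a service time minus an interarrival time. Then $\Psi$ is also the worst-case probability that customer $n+1$ waits at least $t$ in an initially empty single-server queue.

A union bound over horizons would lose a factor $n$, and the maximal inequality of Montgomery-Smith (1993) rescales the threshold. Lemmas 4 and 5 avoid both losses.

Let $J_K$ contain the integers $1,\dots,\min\{n,16K\}$ and the points obtained from the last of them by iterating $j\mapsto\min\{n,j+\lfloor j/K\rfloor\}$. Then $|J_K|\le CK\log(2n)$. Write $U_K(j)$ for the quantity $U_K$ at horizon $j$ and threshold $t$.

**Theorem 5** There are absolute constants $C_1$ and $C$ with the following property. For every convex $\mathscr P$, all $n,t$ with $\Psi>0$, and every integer $K\ge C_1\big(\ell(\Psi)+\log\log(3n)\big)$,
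$$\Big|\log\Psi-\log\max_{j\in J_K}U_K(j)\Big|\le C\log^2K+\log\log(3n).$$

*Proof.* Fix $H$, and let $16K\le j_-<j_+$ be consecutive points of $J_K$. We first show that

$$P_H\Big(\max_{j_-\le j\le j_+}S_j\ge t\Big)\le C\sqrt K\Big(\sum_\pm P_H(S_{j_\pm}\ge t)+e^{-K/8}\Big).\tag{13}$$

Take the interval $I$ of Lemma 5 with $\pi=K/j_-$. Since $j_\pm\pi\in[K,K+1]$, we have $P(N_{j_+}>5K)\le4e^{-K/8}$. Represent the walk as $S_j=Y_{N_j}+Z_{j-N_j}$. Here $Y$ and $Z$ are random walks with step laws $G_{\rm out}$ and $G_{\rm in}$, and $Y$, $Z$ and $(N_j)$ are independent. If $H(I^c)=0$, only $k=0$ occurs below.

Fix $k\le5K$ and put $i_\pm=j_\pm-k$, so that $i_+/i_-\le1+2/K$. Let $E_k$ be the event that $N_j=k$ for some $j\in[j_-,j_+]$. We have $H(I^c)\le2\pi\le1/8$ and $H(I^c)(j_+-j_-)\le2$. The strong Markov property therefore gives $P(E_k)\le CP(N_{j_+}=k)$. Also $\binom{j_+}k/\binom{j_-}k\le(i_+/i_-)^k\le e^{10}$. Hence

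$$P(E_k)\le C\min_\pm P(N_{j_\pm}=k).\tag{14}$$

Let $Z^*=\max_{i_-\le i\le i_+}Z_i$. Given $b\in\mathbb R$, choose $i_*\in\{i_-,i_+\}$ to minimize $a=b/i_*$. If $Z^*\ge b$, then $Z_i/i\ge a$ for some $i\ge i_-$. Let $\psi$ be the log moment generating function of $G_{\rm in}$. The sample means form a reverse martingale, so Doob's inequality gives $P(Z^*\ge b)\le e^{-i_-\Lambda}$, where
$$\Lambda=\sup_{\theta\ge0}\{\theta a-\psi(\theta)\}=\min\{R(Q\|G_{\rm in}):E_QX\ge a\}.$$
The second equality is the usual duality for a compactly supported law.

If $i_-\Lambda\le K$, then $i_*\Lambda\le i_-\Lambda+2$, and we apply Lemma 4 to $Z_{i_*}$. Otherwise $P(Z^*\ge b)\le e^{-K}$. In either case,
$$P(Z^*\ge b)\le C\sqrt K\sum_\pm P\big(Z_{i_\pm}\ge b-\kappa|I|\big)+e^{-K}.$$

On $\{N_{j_+}\le5K\}$, the event in (13) implies $E_k\cap\{Y_k+Z^*\ge t\}$ for some $k\le5K$. Put $b=t-Y_k$ in the last bound, take expectations, multiply by $P(E_k)$, and sum over $k$ using (14). The left side of (13) is then at most
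$$C\sqrt K\sum_\pm P_H(S_{j_\pm}\ge t-\kappa|I|)+Ce^{-K/8}.$$
Lemma 5, with $s=t-\kappa|I|$, gives (13).

Now add (13) over consecutive grid points, and add the terms with $j\le16K$. With $V^*=\max_{j\in J_K}V(j,t)$, we obtain
$$V^*\le\Psi\le CK^{3/2}\log(2n)\,\big(V^*+e^{-K/8}\big).$$
For large $C_1$, the term containing $e^{-K/8}$ is at most $\Psi/2$. It follows that $\Psi\le CK^{3/2}\log(2n)V^*$ and $K\ge C_0\ell(V^*)$.

Theorem 2, at a horizon attaining $V^*$, gives $\max_jU_K(j)\ge V^*/(CK^2)$. Inequality (9) gives $\max_jU_K(j)\le\Psi e^{C\log^2K}$. Together these prove the theorem. □
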